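# A staircase of minimax rates for contaminated functional conditional autoregressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2026) introduced Gaussian conditional autoregressive models for functional data, together with a superconsistent estimator of the spatial dependence parameter. We determine how far this phenomenon extends when $k$ of the $n$ curves are replaced arbitrarily. The neighborhood graph has bounded degree and no isolated sites, the dependence is nonnegative and uniformly subcritical, and the mean and covariance operator are unknown. For covariance operators of infinite rank, we establish two results with matching lower and upper bounds. First, below a threshold set by the independence number of the graph, the minimax error is of order $n^{-1}+kn^{-3/2}$. Thus superconsistency is possible exactly when $k=o(n)$. Second, on vertex-transitive graphs, the rate for a fixed contamination fraction is $n^{-1/(2r)}$ between consecutive thresholds given by the packing numbers of the graph, where $r=1,2,\dots$. On the four-nearest-neighbor torus, the rate is $n^{-1/2}$ below $1/4$, $n^{-1/4}$ between $1/4$ and $2/5$, and $n^{-1/6}$ between $2/5$ and $7/16$, with infinitely many further steps accumulating at $1/2$. The same rates govern the test for spatial dependence. The estimators attaining them use exhaustive search.

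## 1 Introduction

Conditional autoregressive (CAR) models describe areal data through the distribution of each observation given its neighbors (cf. Besag, 1974). Kim (2026) proposed a functional version, the FCAR model, in which each site carries a curve. Its spatial dependence parameter $\eta$ acts on every principal component. An estimator based on $p$ components can therefore converge at rate $(np)^{-1/2}$, which Kim obtains for slowly growing $p$ and uses to test $H_0:\eta=0$.

That theory requires every curve to follow the model. In applications such as air pollution monitoring, some sites may have local sources or faulty records, and their positions need not be random. We ask how many such sites the conclusions can tolerate, whatever estimator is used.

The usual answer is discouraging. For independent Gaussian observations, contaminating a fraction $\varepsilon$ of the sample forces an error of order $\varepsilon$ in the mean and covariance (cf. Chen et al., 2018). In particular, the root-$n$ consistent covariance estimator required by Theorem 2 of Kim (2026) no longer exists when $\varepsilon$ is fixed.

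We show that $\eta$ behaves differently. On a connected graph of bounded degree, a nonnegative, uniformly subcritical $\eta$ can be estimated consistently from curves of infinite rank for every $\varepsilon<1/2$. For scalar data this is impossible at every $\varepsilon>0$. Our main result is a lower bound that identifies the price. On the square torus, the minimax rate is

$$
n^{-1/(2r)}\qquad\text{when}\qquad \frac1{\lceil (r+1)^2/2\rceil}<1-2\varepsilon<\frac1{\lceil r^2/2\rceil}.
$$

The reason is geometric. Two competing explanations of a contaminated sample need only agree on $(1-2\varepsilon)n$ sites. If that many sites can be placed at mutual distance at least $r$, their correlations are of order $\eta^r$. The remaining contamination can hide correlations of order $n^{-1/2}$, but no larger ones.

The closest earlier result that we know is by Acharya et al. (2022). For the edge probability of a dense Erdős–Rényi graph with corrupted nodes, they obtain the rate $n^{-1}+\varepsilon n^{-1/2}$ up to logarithms. Qiao and Valiant (2018) find a related gain when each corrupted unit is a large batch of observations. Our first regime has the same form, without logarithms and with an unrestricted covariance operator as a nuisance parameter. The later regimes have no counterpart there: the random graph rate remains $n^{-1/2}$ for every fixed $\varepsilon\in(0,1/2)$.

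In spatial statistics, Genton (1998) observed that the breakdown of variogram estimators depends on where the outliers lie, and Mutis et al. (2026) develop robust estimators for spatial scalar-on-function regression. Peng and Neykov (2026) give minimax rates up to the breakdown point for Gaussian means. Hoff (2016) studies the detection of dependence under an unknown covariance without contamination. To our knowledge, no earlier work gives a minimax bound for contaminated FCAR models, or a rate exponent determined by packing numbers in this way.

## 2 Contaminated functional conditional autoregressive models

Let $\mathbb H=\mathcal L_2(\mathcal T)$ for a compact interval $\mathcal T$. The sites $1,\dots,n$ form a simple graph with adjacency matrix $W$, neighborhoods $N_i$ and graph distance $d$. Throughout, we assume that

$$
1\le |N_i|\le D,\qquad 0\le\eta\le\bar\eta,\qquad \theta\equiv\bar\eta D\in(0,1), \tag{1}
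$$

where $D$ and $\bar\eta$ are fixed. Then

$$
\Sigma_\eta\equiv(I-\eta W)^{-1}=\sum_{l\ge0}\eta^lW^l,\qquad \tfrac12I\preceq\Sigma_\eta\preceq(1-\theta)^{-1}I .
$$

For $\alpha\in\mathbb H$ and a trace-class covariance operator $\Gamma$, let $\mathsf P_{\alpha,\eta,\Gamma}$ be the Gaussian law of $Y=(Y_1,\dots,Y_n)\in\mathbb H^n$ with $\mathsf EY_i=\alpha$ and $\mathsf{cov}(Y_i,Y_j)=(\Sigma_\eta)_{ij}\Gamma$. We write this covariance as $\Sigma_\eta\otimes\Gamma$. The full conditionals are those of the FCAR model:

$$
Y_i\mid Y_{-i}\sim\mathsf{Gaussian}\Big(\alpha+\eta\sum_{j\in N_i}(Y_j-\alpha),\ \Gamma\Big).
$$

On a $D$-regular graph, $\rho=D\eta$ is the correlation parameter used in the simulations of Kim (2026).

Let $B_k(y)$ be the set of arrays that differ from $y$ in at most $k$ curves. We observe some $\tilde y\in B_k(Y)$, which may be chosen with knowledge of $Y$. For $1\le p\le\infty$, the minimax risk is

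$$
\mathcal R_n(k,p)=\inf_{\hat\eta}\ \sup_{\alpha,\ \eta,\ \operatorname{rank}\Gamma=p}\ \mathsf E_{\alpha,\eta,\Gamma}\sup_{\tilde y\in B_k(Y)}|\hat\eta(\tilde y)-\eta| .
$$

Estimators and tests are Borel, so such suprema over $B_k(Y)$ are universally measurable. We set

$$
N=\min(n,p).
$$

The case $p=1$ is the univariate CAR model.

A set of sites is *$r$-separated* if its distinct members are at distance at least $r$. The *packing number* $a_r$ is the largest size of such a set. Thus $a_1=n$, and $a_2$ is the independence number. A subscript $S$ denotes restriction to the sites in $S$.

The following proposition shows that every set appreciably larger than $a_{r+1}$ contains many contrasts that are sensitive to $\eta^r$.

**Proposition 1.** *Fix an integer $r\ge1$ and $\gamma>0$. There are $c_1,c_2\in(0,1)$, depending only on $(D,\bar\eta,r,\gamma)$, such that the following holds for large $n$, with $m=\lfloor c_2n\rfloor$. If $|S|\ge a_{r+1}+\gamma n$ and $0\le u<u'\le\bar\eta$, then there are $m\times|S|$ matrices $F_\pm$ and $\kappa>0$ with $F_\pm\mathbf 1=0$, $F_\pm(\Sigma_u)_SF_\pm^\top=I$, and*

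$$
F_+(\Sigma_{u'})_SF_+^\top\succeq\kappa e^{c_1(u'^r-u^r)}I,\qquad F_-(\Sigma_{u'})_SF_-^\top\preceq\kappa I .
$$

Proofs of this proposition and of the results in Section 4 are in the supplement.

## 3 Estimation

Our estimators avoid estimating $\Gamma$. They rest on two devices.

The first is the generalized variance. Fix an orthonormal basis of $\mathbb H$, an integer $q$, and an enumeration of the $q$-element subsets of the basis. For $x\in\mathbb H^m$ and such a subset $\mathcal I$, let $x[\mathcal I]$ be the $m\times q$ matrix of coordinates. Define

$$
\ell(x)=q^{-1}\log\det\big(x[\mathcal I]^\top x[\mathcal I]\big),
$$

using the first $\mathcal I$ with a nonzero determinant, and set $\ell(x)=0$ if there is none. The operator $\Gamma$ enters the distribution of $\ell$ only through an additive constant, which cancels in differences.

The second device handles contamination. For a function $g$ on the $h$-element subsets of $\{1,\dots,m\}$, let

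$$
M_v(g)=\max_{|T|=v}\ \min_{S\subset T,\ |S|=h}g(S),\qquad h\le v\le m .
$$

Searching for a large set on whose subsets an estimator is stable follows the idea of resilience in Steinhardt et al. (2018). Sequences of subset extrema also appear in differential privacy (cf. Fang et al., 2022). The pairwise comparisons below follow the testing approach of Le Cam and Birgé (cf. Birgé, 1983).

**Algorithm 1.** The inputs are $r,\gamma,k,p$, with $n-2k\ge a_{r+1}+\gamma n$.

1. Take $m$ from Proposition 1. Let $q=\min(p,\lfloor m/16\rfloor)$ and, for a large constant $C_1$,
$$
t=C_1\Big\{\frac{\log\binom n{2k}+\log n}{nN}\Big\}^{1/2}.
$$
2. For each $S$ of size $n-2k$, compare every pair $u<u'$ in $n^{-2}\mathbb Z\cap[0,\bar\eta]$ with $u'^r-u^r\ge t$. With $F_\pm$ from Proposition 1, the point $u'$ wins if $\ell(F_+\tilde y_S)-\ell(F_-\tilde y_S)>c_1t/2$. Otherwise $u$ wins.
3. Let $\tilde g(S)$ be the smallest grid point that loses no comparison, or $0$ if there is none.
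4. Return $\hat\eta_r=M_{n-k}(\tilde g)$.

For small $k/n$, we refine this estimator using the conditional centering of Kim (2026). Greedily choose edges at mutual distance at least three, and orient them. Group them into couples $(i,j),(i',j')$ with $|N_i|=|N_{i'}|$ and $|N_j|=|N_{j'}|$, discarding at most $D^2$ edges. By (1), the number $m$ of couples is of order $n$.

Let $E_\pm$ be the $m\times n$ matrices with one row $\{(\mathbf e_i\pm\mathbf e_j)-(\mathbf e_{i'}\pm\mathbf e_{j'})\}^\top/2$ for each couple. With this $m$, put $q=\min(p,\lfloor m/16\rfloor)$, $J=\lfloor m/300\rfloor$ and $h=m-3J$. For $x\in\mathbb H^m$, define

$$
\bar\ell(x)=\frac1{J+1}\sum_{v=h+J}^{h+2J}M_v\big(S\mapsto\ell(x_S)\big). \tag{2}
$$

Averaging over $v$ makes the effect of $k$ corrupted rows linear in $k$, with no logarithmic factor.

**Algorithm 2.** The input is $p$. The small constants $\varepsilon_0,\delta_0>0$ depend only on $(D,\bar\eta)$.

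1. Compute a pilot estimate by Algorithm 1 with $r=1$, $\gamma=1/(2D+2)$, and $\lfloor\varepsilon_0n\rfloor$ in place of $k$.
2. For each $u\in(nN)^{-1/2}\mathbb Z\cap[0,\bar\eta]$ within $\delta_0/2$ of the pilot, compute
$$
\Psi(u)=\bar\ell\{E_+(I-uW)\tilde y\}-\bar\ell\{E_-(I-uW)\tilde y\}+\log\frac{1+u}{1-u}.
$$
3. Return the smallest minimizer $\hat\eta_*$ of $|\Psi(u)|$.

## 4 Asymptotic theory

We work in the expanding lattice context and allow $k$ and $p$ to depend on $n$. The constants $c,C$, and the meaning of "large $n$", depend only on $D$, $\bar\eta$ and those of $r,\gamma,\tau,\beta,K$ that occur in the statement.

The lower bound uses two further assumptions.

**(G)** For each $l<r$, the diagonal of $W^l$ is constant.

**(E)** The eigenvalues of a reference operator $\Gamma_0$ satisfy $\lambda_j\le K(i/j)^\beta\lambda_i$ for all $j\ge i$, where $\beta>3/2$.

Assumption (G) is automatic for $r\le2$, and holds for all $r$ on vertex-transitive graphs such as tori. Assumption (E) covers Brownian motion, exponentially decaying eigenvalues, and their truncations. The lower bound holds even when $\Gamma$ is known to lie in

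$$
\mathcal N(\Gamma_0)=\{T\Gamma_0T^*:\|T-I\|\le1/2\},
$$

where $\|\cdot\|$ is the operator norm. These operators have the same rank as $\Gamma_0$, and their eigenvalues lie in $[\lambda_j/4,9\lambda_j/4]$.

**Theorem 1.** *Suppose that (1) and (G) hold, and that $\Gamma_0$ has rank $p$ and satisfies (E). Let $k\le n/2$, and assume that $s\equiv2k-(n-a_r)\ge0$. For every $\tau\in(0,1)$, there is $c>0$ such that the following holds for large $n$. If $0\le\eta<\eta'\le\bar\eta$ and*

$$
\eta'^r-\eta^r\le c\Big(\frac1{\sqrt{nN}}+\frac{s}{n\sqrt N}\Big), \tag{3}
$$

*then every test $\psi:\mathbb H^n\to\{0,1\}$ satisfies*

$$
\sup_{\Gamma\in\mathcal N(\Gamma_0)}\mathsf P_{0,\eta,\Gamma}\Big(\max_{B_k(Y)}\psi=1\Big)+\sup_{\Gamma\in\mathcal N(\Gamma_0)}\mathsf P_{0,\eta',\Gamma}\Big(\min_{B_k(Y)}\psi=0\Big)>1-\tau .
$$

The next two theorems give the matching upper bounds. They require neither (G) nor any condition on eigenvalue decay or eigengaps.

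**Theorem 2.** *Suppose that (1) holds and $n-2k\ge a_{r+1}+\gamma n$. For large $n$, all $\alpha$ and $\eta$, and every $\Gamma$ of rank at least $p$, with probability at least $1-n^{-2}$,*

$$
\sup_{\tilde y\in B_k(Y)}\big|\hat\eta_r(\tilde y)^r-\eta^r\big|\le2t\le CN^{-1/2}.
$$

**Theorem 3.** *Suppose that (1) holds. For large $n$, all $k\le\varepsilon_0n$, all $\alpha$ and $\eta$, and every $\Gamma$ of rank at least $p$,*

$$
\mathsf E\sup_{\tilde y\in B_k(Y)}|\hat\eta_*(\tilde y)-\eta|\le C\Big(\frac1{\sqrt{nN}}+\frac k{n\sqrt N}\Big).
$$

**Corollary 1.** *Suppose that (1) holds, fix $\gamma>0$ and $r\ge1$, and let $n$ be large.*

*(a) If $n-2k\ge a_2+\gamma n$, then*
$$
\mathcal R_n(k,p)\asymp\frac1{\sqrt{nN}}+\frac k{n\sqrt N}.
$$

*(b) If (G) holds and $a_{r+1}+\gamma n\le n-2k\le a_r-\gamma n$, then*
$$
\mathcal R_n(k,p)\asymp N^{-1/(2r)}.
$$

*(c) If the graphs are connected, then $\mathcal R_n(\lfloor\varepsilon n\rfloor,\infty)\to0$ for every fixed $\varepsilon<1/2$. If $2k\ge n$, then $\mathcal R_n(k,p)=\bar\eta/2$.*

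These results have three consequences for inference.

First, on a model of rank $p\le n$, the rate $(np)^{-1/2}$ survives exactly when $k=O(\sqrt n)$. For infinite rank, an error $o(n^{-1/2})$ is attainable exactly when $k=o(n)$.

Second, at a fixed positive contamination fraction, the risk stays bounded away from zero whenever $p$ is bounded. Reducing the curves to a fixed number of basis coefficients therefore destroys consistency.

Third, in the setting of part (b), the detection boundary for $H_0:\eta=0$ is $N^{-1/(2r)}$. Rejecting when $\hat\eta_r^{\,r}>2t$ gives error probabilities at most $n^{-2}$ under the null and under every $\eta$ with $\eta^r>4t$. By Theorem 1, no test has nontrivial worst-case power against $\eta=o(N^{-1/(2r)})$.

**Remark 1.** The staircase is caused by weak dependence. Since $|\hat\eta-\eta|\le|\hat\eta^r-\eta^r|/\eta^{r-1}$, the error at a fixed $\eta>0$ is $O_p(N^{-1/2})$ on every step. Theorem 1 shows that this local order is also sharp.

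**Remark 2.** The restriction $\eta\ge0$ cannot simply be dropped. On a bipartite graph, $\Sigma_\eta$ and $\Sigma_{-\eta}$ agree on each color class, because only walks of even length contribute. The two samples can be coupled to agree on the larger class, so the sign of $\eta$ cannot be recovered once $k\ge n/4$.

## 5 Lattice examples

On the $L\times L$ torus with four nearest neighbors, $a_r/n\to1/\lceil r^2/2\rceil$. This fact is classical (cf. Golomb and Welch, 1970; Blaum et al., 1998), and we recall the argument.

For $r=2j+1$, take an $\ell_1$ ball of radius $j$. For $r=2j$, take the union of two balls of radius $j-1$ with adjacent centers. This set has diameter $r-1$ and size $\lceil r^2/2\rceil$. Each of its translates contains at most one point of an $r$-separated set, which gives the upper bound.

For the lower bound, use the lattice generated by $(j,j+1)$ and $(j+1,-j)$ in the odd case, and by $(j,j)$ and $(j,-j)$ in the even case. It has index $\lceil r^2/2\rceil$. Its four shortest nonzero vectors have $\ell_1$ norm $r$, and all others have Euclidean norm at least $r$. Its restriction to a square of side $L-r$ is therefore $r$-separated on the torus.

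The same argument with squares and intervals gives $a_r/n\to1/r^2$ for eight nearest neighbors, and $a_r/n\to1/r$ for a cycle. Corollary 1(b) then yields Table 1.

**Table 1.** Ranges of $\varepsilon$ for the first four rates of $\mathcal R_n(\lfloor\varepsilon n\rfloor,\infty)$.

| Rate | Four-neighbor torus | Eight-neighbor torus | Cycle |
|---|---|---|---|
| $n^{-1/2}$ | $(0,\ 1/4)$ | $(0,\ 3/8)$ | $(0,\ 1/4)$ |
| $n^{-1/4}$ | $(1/4,\ 2/5)$ | $(3/8,\ 4/9)$ | $(1/4,\ 1/3)$ |
| $n^{-1/6}$ | $(2/5,\ 7/16)$ | $(4/9,\ 15/32)$ | $(1/3,\ 3/8)$ |
| $n^{-1/8}$ | $(7/16,\ 6/13)$ | $(15/32,\ 12/25)$ | $(3/8,\ 2/5)$ |

## 6 Conclusion

The sharing of $\eta$ across infinitely many components, which produces superconsistency in the FCAR model, also permits consistent estimation when nearly half of the curves are arbitrary. Under our assumptions, the packing numbers of the graph determine how much accuracy remains.

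Two questions are left open. Corollary 1 does not determine the rate exactly at the thresholds between steps. Also, our estimators take exponential time, and we do not know whether the same rates can be attained in polynomial time.

## Supplementary material

### S1 Auxiliary results

We use the following standard facts.

- If $f$ is $\Lambda$-Lipschitz and $Z$ is standard Gaussian, then $\mathsf Ee^{x\{f(Z)-\mathsf Ef(Z)\}}\le e^{x^2\Lambda^2/2}$. For a function of $m$ independent variables that changes by at most one when one variable changes, the corresponding bound is $e^{x^2m/8}$ (Boucheron et al., 2013, Chapters 5–6).
- For an $m\times q$ standard Gaussian matrix $Z$ with $q\le m$, each of the events $\sigma_{\min}(Z)<\sqrt m-\sqrt q-x$ and $\|Z\|>\sqrt m+\sqrt q+x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- For the same $Z$ and a fixed matrix $A$, $\mathsf E\|AZ\|\le\sqrt q\|A\|+\|A\|_{\mathrm F}$ (Halko et al., 2011, Proposition 10.1).
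- For an $m\times M$ standard Gaussian matrix with $M>m+3$ (von Rosen, 1988),
$$
\mathsf E\operatorname{tr}(ZZ^\top)^{-2}=\frac{m(M-1)}{(M-m)(M-m-1)(M-m-3)}. \tag{S1}
$$

Diagonalizing $W$ shows that, for $u,u'\in[0,\bar\eta]$,

$$
e^{-C|u'-u|}\Sigma_u\preceq\Sigma_{u'}\preceq e^{C|u'-u|}\Sigma_u. \tag{S2}
$$

If $u<u'$, $\Delta=u'^r-u^r$ and $|\kappa-1|\le C(u'-u)$, then for $l\ge r$,

$$
|u'^l-\kappa u^l|\le(l+C)(u'-u)u'^{\,l-1}\le(l+C)\bar\eta^{\,l-r}\Delta, \tag{S3}
$$

because $\Delta\ge(u'-u)u'^{\,r-1}$. We also have $u'-u\le\Delta^{1/r}$.

**Lemma S1.** *Let $X\in\mathbb H^m$ be centered Gaussian with covariance $V\otimes\Gamma$, where $V\succ0$, $m\ge8$ and $q\le\min(\operatorname{rank}\Gamma,m/2)$. Almost surely, $\ell(X)$ uses a set $\mathcal I$ depending only on $(\Gamma,q)$, and*

$$
\ell(X)=\nu+q^{-1}\log\det(Z^\top VZ),
$$

*where $Z$ is $m\times q$ standard Gaussian and $\nu$ depends only on $(\Gamma,q)$. With $\mu_{m,q}=q^{-1}\mathsf E\log\det(Z^\top Z)$, for $x>0$,*

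$$
\mathsf P\big(|q^{-1}\log\det(Z^\top Z)-\mu_{m,q}|\ge x\big)\le2e^{-mq\min(x,x^2)/32}.
$$

*Proof.* We can write $X[\mathcal I]=V^{1/2}Z\Gamma_{\mathcal I}^{1/2}$, where $\Gamma_{\mathcal I}$ is the corresponding principal submatrix of $\Gamma$. Almost surely, this matrix has rank $q$ exactly when $\Gamma_{\mathcal I}$ is nonsingular. Such a set exists because $\operatorname{rank}\Gamma\ge q$. Take the first one, and put $\nu=q^{-1}\log\det\Gamma_{\mathcal I}$.

By Bartlett's decomposition, $\det(Z^\top Z)$ is a product of independent $\chi^2_{m-i+1}$ variables, $1\le i\le q$. The cumulant generating function of $\log\chi^2_{m-i+1}$ at $z$ has second derivative equal to the trigamma function at $(m-i+1)/2+z$. For $|z|\le m/8$, this is at most $16/m$. The centered sum therefore has cumulant generating function at most $8qz^2/m$. Apply Chernoff's bound with $|z|=m\min(x,2)/16$. ∎

**Lemma S2.** *The sequence $M_v(g)$ is nonincreasing, with $M_h(g)=\max g$ and $M_m(g)=\min g$. Suppose that $\tilde g(S)=g(S)$ whenever $S$ avoids a set $B$ with $|B|\le k$. Then, for $h+k\le v\le m-k$,*

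$$
M_{v+k}(g)\le M_v(\tilde g)\le M_{v-k}(g).
$$

*Proof.* Let $T$ attain $M_{v+k}(g)$, and choose $T'\subset T\setminus B$ of size $v$. Every $h$-element $S\subset T'$ satisfies $\tilde g(S)=g(S)\ge M_{v+k}(g)$. This proves the first inequality for all $h\le v\le m-k$. Interchanging $g$ and $\tilde g$ gives the second. Taking $\tilde g=g$ gives monotonicity, and the endpoint values are immediate. ∎

### S2 Proof of Proposition 1

Put $\Delta=u'^r-u^r<1$. Let $b_1\ge\dots\ge b_{|S|}$ be the eigenvalues of

$$
B=(\Sigma_u)_S^{-1/2}(\Sigma_{u'})_S(\Sigma_u)_S^{-1/2}.
$$

For $m$ to be chosen, set $\kappa=b_{|S|-m}$ and $H=(\Sigma_{u'}-\kappa\Sigma_u)_S$. By (S2), $|\kappa-1|\le C(u'-u)$, whatever $m$ is.

*Step 1: one close pair.* Let $i,j\in S$ be at distance $l\in\{1,\dots,r\}$. By the Schur complement formula, the inverse of $(\Sigma_u)_{\{i,j\}}$ is $I_2-f(u)$. Here $f_{ab}(u)$ is the generating function of walks of positive length from $a$ to $b$ whose interior avoids $\{i,j\}$. The correlation of the pair is thus

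$$
\varrho(u)=\frac{f_{ij}(u)}{\sqrt{\{1-f_{ii}(u)\}\{1-f_{jj}(u)\}}}.
$$

All coefficients of $f$ are nonnegative, and the coefficient of $u^l$ in $f_{ij}$ is at least one. The denominator lies in $(0,1]$ and is nonincreasing. Hence

$$
\varrho(u')-\varrho(u)\ge u'^l-u^l\ge\Delta/r .
$$

Let $x=\|H_{\{i,j\}}\|$, and suppose that $x\le1/2$. The matrices on the segment from $(\Sigma_{u'})_{\{i,j\}}$ to $\kappa(\Sigma_u)_{\{i,j\}}$ are positive definite, with diagonal entries at least $1/2$. The derivative of the correlation along this segment has absolute value at most $4x$. Since rescaling preserves correlation, $\Delta/r\le4x$. Thus, in all cases,

$$
\|H_{\{i,j\}}\|\ge\Delta/(4r). \tag{S4}
$$

*Step 2: many distant pairs.* Choose a maximal family of disjoint pairs in $S$, each at distance at most $r$. The remaining sites are $(r+1)$-separated, so there are at least $\gamma n/2$ pairs.

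By (S3), for $R\ge r$,

$$
\sum_{j\in S:\,d(i,j)\ge R}|H_{ij}|\le\Delta\bar\eta^{-r}\sum_{l\ge R}(l+C)\theta^l .
$$

Fix $R$, depending only on $(D,\bar\eta,r)$, so that the right side is at most $\Delta/(8r)$. Degrees are bounded, so for small $c_2$ we can greedily retain $2m+1$ pairs at mutual distance at least $R$.

On the retained sites, $H$ is a block diagonal matrix plus a matrix of norm at most $\Delta/(8r)$. By (S4) and Weyl's inequality, this submatrix has $2m+1$ singular values at least $\Delta/(8r)$. The same is then true of $H$.

*Step 3: the contrasts.* Since $H=(\Sigma_u)_S^{1/2}(B-\kappa I)(\Sigma_u)_S^{1/2}$, at least $2m+1$ indices satisfy $|b_j-\kappa|\ge(1-\theta)\Delta/(8r)$. At most $m$ eigenvalues are below $\kappa$, and $\kappa\le C$. Therefore $b_{m+1}\ge\kappa e^{c_1\Delta}$.

Choose $m$ orthonormal vectors orthogonal to $(\Sigma_u)_S^{-1/2}\mathbf 1$ in the span of the top $m+1$ eigenvectors of $B$. Let them be the rows of $O_+$. Define $O_-$ from the bottom $m+1$ eigenvectors in the same way. Then $F_\pm=O_\pm(\Sigma_u)_S^{-1/2}$ have the required properties. ∎

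### S3 Proof of Theorem 1

We use the blowing-up method (Ahlswede et al., 1976; Marton, 1986). It requires a concentration inequality for the Hamming distance between arrays of dependent curves.

**Lemma S3.** *Let $\mathsf P$ be the centered Gaussian law on $\mathbb H^m$ with covariance $V\otimes\Gamma$, where $\frac12I\preceq V\preceq\Lambda I$. If every point of a compact set $\mathcal K$ differs in at least $s$ curves from every point of a compact set $\mathcal K'$, then*

$$
\mathsf P(\mathcal K)\mathsf P(\mathcal K')\le\exp\Big\{-\frac{s^2}{(4\Lambda+1)m}\Big\}.
$$

*Proof.* Let $f$ be the Hamming distance to $\mathcal K$, which we may assume is nonempty. Its sublevel sets are closed, so it is Borel. Write $Y=U+U'$, with independent summands of covariances $\frac12I\otimes\Gamma$ and $(V-\frac12I)\otimes\Gamma$. Put $g(y)=\mathsf Ef(U+y)$. The curves of $U$ are independent, so

$$
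\mathsf E\big[e^{x\{f(Y)-g(U')\}}\mid U'\big]\le e^{x^2m/8}.
$$

The total variation distance between the laws of $U_i$ and $U_i+\Gamma^{1/2}z_i$ is at most $\|z_i\|_{\mathbb H}$. Coupling the curves separately gives

$$
\big|g\big(y+(\Gamma^{1/2}z_i)_i\big)-g(y)\big|\le\sum_i\|z_i\|_{\mathbb H}\le\Big(m\sum_i\|z_i\|_{\mathbb H}^2\Big)^{1/2}.
$$

Thus $g(U')$ is bounded and $\sqrt{m\Lambda}$-Lipschitz in the standard Gaussian scores of $U'$. Apply Gaussian concentration to its conditional expectations given finitely many scores, and pass to the martingale limit. This gives $\mathsf Ee^{x\{g(U')-\mathsf Eg(U')\}}\le e^{x^2m\Lambda/2}$.

For an independent copy $Y'$ and $x\ge0$, it follows that

$$
\mathsf P(\mathcal K)\mathsf P(\mathcal K')e^{xs}\le\mathsf Ee^{x\{f(Y')-f(Y)\}}\le e^{x^2m(\Lambda+1/4)}.
$$

Optimizing over $x$ completes the proof. ∎

We now prove the theorem. Let $\Delta=\eta'^r-\eta^r$. By (3), $\Delta\le2c$, so we may assume that $\Delta$ is below any fixed constant.

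*Step 1: restriction to a packing.* Let $S$ be $r$-separated with $m=|S|=a_r$. By (G),

$$
(\Sigma_u)_S=\sigma(u)I+\sum_{l\ge r}u^l(W^l)_S,\qquad \sigma(u)=\sum_{l<r}u^l(W^l)_{11}.
$$

Put $\kappa=\sigma(\eta')/\sigma(\eta)$, $V=\kappa(\Sigma_\eta)_S$ and $V'=(\Sigma_{\eta'})_S$. Then $1\le\kappa\le1+C(\eta'-\eta)\le1.21$, and (S3) gives

$$
\|V'-V\|\le C\Delta. \tag{S5}
$$

*Step 2: a prior on the covariance operator.* Let $\phi_j$ be the eigenfunctions of $\Gamma_0$, let $M=4n$, and fix $\beta'\in(1,\beta-1/2)$. If $p\le M$, put $L=0$. Otherwise define

$$
L\phi_i=\sum_{M<j\le p}L_{ji}\phi_j\quad(i\le M),
$$

and let $L$ vanish on the orthogonal complement of $\phi_1,\dots,\phi_M$. The $L_{ji}$ are independent $\mathsf N(0,v_j)$ variables with $v_j=c_0M^{-1}(M/j)^{\beta'}$. We have

$$
\mathsf E\|L\|\le\Big(M\max_{j>M}v_j\Big)^{1/2}+\Big(\sum_{j>M}v_j\Big)^{1/2}\le C\sqrt{c_0}.
$$

Moreover, $\|L\|$ is $\sqrt{c_0/M}$-Lipschitz in the standardized entries. For small $c_0$, Gaussian concentration gives $\mathsf P(\|L\|>1/4)\le e^{-n}$.

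Set $\Gamma_L=(I+L)\Gamma_0(I+L)^*$. When $\|L\|\le1/4$, both $\Gamma_L$ and $\kappa\Gamma_L$ belong to $\mathcal N(\Gamma_0)$. Let $Q$ and $Q'$ be the mixtures over $L$ of $\mathsf P_{0,\eta,\kappa\Gamma_L}$ and $\mathsf P_{0,\eta',\Gamma_L}$. Let $Q_S$ and $Q'_S$ be the corresponding laws of $Y_S$.

*Step 3: an upper bound on the divergence.* We claim that

$$
\mathrm{KL}(Q'_S\,\|\,Q_S)\le CnN\Delta^2. \tag{S6}
$$

If $A\succ0$ and $G$ is symmetric with $\|A^{-1/2}GA^{-1/2}\|\le1/2$, then

$$
\mathrm{KL}\{\mathsf N(0,A+G)\,\|\,\mathsf N(0,A)\}\le\tfrac12\|A^{-1/2}GA^{-1/2}\|_{\mathrm F}^2\le\tfrac12\|G\|^2\operatorname{tr}A^{-2}. \tag{S7}
$$

Consider the score vectors $(\langle Y_i,\phi_j\rangle)_{i\in S}$ for $j\le p$, which determine $Y_S$. For $j\le\min(p,M)$ they are independent, with covariance $\lambda_jV$ under $Q$ and $\lambda_jV'$ under $Q'$. Divide the $j$th vector by $\sqrt{\lambda_j}$. By (S5) and (S7), each contributes at most $Cn\Delta^2$. This proves (S6) when $p\le M$.

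Suppose that $p>M$, and let $X$ be the $m\times M$ matrix of the first $M$ score vectors. Given $X$, the remaining score vectors are independent and centered Gaussian. Their covariances are $\lambda_jV+v_jXX^\top$ under $Q$ and $\lambda_jV'+v_jXX^\top$ under $Q'$. The condition for (S7) holds because $V\succeq I/2$ and $\Delta$ is small. The $j$th conditional divergence is therefore at most

$$
C\Delta^2\lambda_j^2v_j^{-2}\operatorname{tr}(XX^\top)^{-2}.
$$

Under $Q'$, we have $XX^\top\succeq\lambda_MV'^{1/2}ZZ^\top V'^{1/2}$ with $Z$ standard Gaussian. Since $m\le n$ and $V'\succeq I/2$, (S1) gives $\mathsf E\operatorname{tr}(XX^\top)^{-2}\le C/(n\lambda_M^2)$. By the chain rule and (E), the remaining scores contribute at most

$$
\frac{C\Delta^2}n\sum_{j>M}\frac{\lambda_j^2}{\lambda_M^2v_j^2}\le Cn\Delta^2\sum_{j>M}(M/j)^{2(\beta-\beta')}\le Cn^2\Delta^2 .
$$

As $N=n$ in this case, (S6) follows.

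*Step 4: a robust test forces a larger divergence.* Suppose that the two suprema in the theorem, $e_0$ and $e_1$, satisfy $e_0+e_1\le1-\tau$. For $b=0,1$, let

$$
A_b=\{y:\psi=b\text{ throughout }B_k(y)\}.
$$

A point of $A_0$ and a point of $A_1$ differ in more than $2k$ curves, since otherwise their balls would meet. They therefore differ at more than $s$ sites of $S$.

Take $n$ so large that $e^{-n}\le\tau/8$. Then $Q'(A_1)\ge1-e_1-\tau/8$. By inner regularity, there is a compact subset of $A_1$ whose projection $\mathcal K'\subset\mathbb H^S$ satisfies

$$
Q'_S(\mathcal K')\ge1-e_1-\tau/4\ge e_0+3\tau/4 .
$$

For each $\Gamma\in\mathcal N(\Gamma_0)$, there is likewise a compact subset of $A_0$ with $\mathsf P_{0,\eta,\Gamma}$-probability at least $1-e_0-\tau/8\ge\tau/2$. Its projection is at Hamming distance more than $s$ from $\mathcal K'$. Disjointness and Lemma S3 give

$$
\mathsf P_{0,\eta,\Gamma}(Y_S\in\mathcal K')\le\min\big\{e_0+\tau/8,\ (2/\tau)e^{-c_3s^2/n}\big\},
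$$

where $c_3\in(0,1)$ depends only on $\theta$. Averaging over the prior and using $s\le n$, we obtain

$$
Q_S(\mathcal K')\le\min\big\{e_0+\tau/4,\ (3/\tau)e^{-c_3s^2/n}\big\}.
$$

Pinsker's inequality gives $\mathrm{KL}(Q'_S\,\|\,Q_S)\ge\tau^2/2$. Data processing also gives

$$
\mathrm{KL}(Q'_S\,\|\,Q_S)\ge Q'_S(\mathcal K')\log\frac1{Q_S(\mathcal K')}-\log2\ge\frac\tau2\Big(\frac{c_3s^2}n-\log\frac3\tau\Big)-\log2 .
$$

Together, these imply $\mathrm{KL}(Q'_S\,\|\,Q_S)\ge c_4(1+s^2/n)$, with $c_4>0$ depending only on $(\theta,\tau)$. However, (3) and (S6) bound the divergence by $2Cc^2(1+s^2/n)$. This is a contradiction for small $c$. ∎

### S4 Proof of Theorem 2

The inequality $2t\le CN^{-1/2}$ follows from $\binom n{2k}\le2^n$. We may assume that $t\le1$, since otherwise the first inequality is trivial. Note that $mq\asymp nN$ and $t\ge1/n$.

Let $u_0$ be a grid point within $n^{-2}$ of $\eta$. By (S2), $e^{-\omega}\Sigma_{u_0}\preceq\Sigma_\eta\preceq e^{\omega}\Sigma_{u_0}$, where $\omega=Cn^{-2}\le c_1t/8$ for large $n$.

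Consider a comparison $u<u'$ involving $u_0$, computed from the clean data $Y_S$. The arrays $F_\pm Y_S$ are centered, with covariances $V_\pm\otimes\Gamma$, say. Represent them as in Lemma S1, with matrices $Z_\pm$. Except with probability $4\exp(-mqc_1^2t^2/2048)$, both $q^{-1}\log\det(Z_\pm^\top Z_\pm)$ are at distance less than $c_1t/8$ from $\mu_{m,q}$. On this event there are two cases.

- If $u_0=u$, then $V_+\preceq e^\omega I$ and $V_-\succeq e^{-\omega}I$. The statistic is less than $2\omega+c_1t/4\le c_1t/2$.
- If $u_0=u'$, then $V_+\succeq\kappa e^{c_1t-\omega}I$ and $V_-\preceq\kappa e^\omega I$. The statistic exceeds $c_1t-2\omega-c_1t/4\ge c_1t/2$.

In both cases $u_0$ wins. There are at most $\binom n{2k}(n^2+1)$ comparisons involving $u_0$. For large $C_1$, it wins all of them with probability at least $1-n^{-2}$.

Let $g(S)$ be the output of Step 3 on the clean data. On the event above, $g(S)$ loses no comparison, so it cannot have been compared with $u_0$. Hence, for every $S$,

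$$
|g(S)^r-\eta^r|\le t+rn^{-2}\le2t .
$$

For any $\tilde y\in B_k(Y)$, Lemma S2 with $(m,h,v)=(n,n-2k,n-k)$ gives $\min g\le\hat\eta_r(\tilde y)\le\max g$. The result follows. ∎

### S5 Proof of Theorem 3

In this section, $m,q,J,h$ are as in (2).

**Lemma S4.** *Let $X\in\mathbb H^m$ be centered Gaussian with covariance $V\otimes\Gamma$ and $\operatorname{rank}\Gamma\ge q$. Suppose that $\|V/\sigma-I\|\le\omega\le1/30$ for some $\sigma>0$. For large $m$, outside an event of probability at most $e^{-cm}$, every $k\le J$ and $\tilde x\in B_k(X)$ satisfy*

$$
|\bar\ell(\tilde x)-\bar\nu-\log\sigma|\le C\omega+\frac{Ck}{m\sqrt q}+|\zeta| .
$$

*Here $\bar\nu$ depends only on $(\Gamma,m,q)$, and $\zeta$ is a function of $X$ with $\mathsf P(|\zeta|\ge x/\sqrt{mq})\le2e^{-x^2/800}$.*

*Proof.* By Lemma S1, almost surely all $\ell(X_S)$ with $|S|=h$ use the same $\mathcal I$. Write $X[\mathcal I]=\sqrt\sigma Z'\Gamma_{\mathcal I}^{1/2}$, where $Z'=(V/\sigma)^{1/2}Z$ and $Z$ is standard Gaussian. Consider the event that $\|Z\|\le3\sqrt m$ and that every $h$-row submatrix $Z_S$ satisfies

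$$
\sigma_{\min}(Z_S)\ge\sqrt m/5,\qquad |q^{-1}\log\det(Z_S^\top Z_S)-\mu_{h,q}|\le64/\sqrt q .
$$

Since $h\ge0.99m$, there are at most $e^{0.06m}$ such submatrices. For each one, the two conditions fail with probabilities at most $e^{-m/8}$ and $2e^{-2h}$. The event therefore has probability at least $1-e^{-cm}$, and we work on it.

Define

$$
g_S(Z)=\frac2q\sum_{i=1}^q\log\max\{\sigma_i(Z_S),\sqrt m/10\},
$$

where $\sigma_i$ denotes the singular values. Let $G(Z)$ be the average (2) with $g_S(Z)$ in place of $\ell(x_S)$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence each $g_S$, and therefore $G$, is $20/\sqrt{mq}$-Lipschitz. This gives the stated tail bound for $\zeta=G(Z)-\mathsf EG(Z)$.

We have $\|Z'-Z\|\le3\omega\sqrt m\le\sqrt m/10$. The truncation is thus inactive for both $Z$ and $Z'$, and

$$
\ell(X_S)=\nu+\log\sigma+g_S(Z'),\qquad|g_S(Z')-g_S(Z)|\le60\omega .
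$$

With $\bar\nu=\nu+\mathsf EG(Z)$, it follows that

$$
|\bar\ell(X)-\bar\nu-\log\sigma|\le60\omega+|\zeta|,\qquad M_h-M_m\le128/\sqrt q+120\omega,
$$

where $M_v=M_v(S\mapsto\ell(X_S))$. Finally, Lemma S2 gives

$$
\bar\ell(\tilde x)-\bar\ell(X)\le\frac1{J+1}\sum_{v=h+J}^{h+2J}(M_{v-k}-M_v)\le\frac k{J+1}(M_h-M_m),
$$

because each increment of the monotone sequence is counted at most $k$ times. The same bound holds for $\bar\ell(X)-\bar\ell(\tilde x)$. Combining these inequalities proves the lemma. ∎

We now prove the theorem. Let $X_\pm(u)=E_\pm(I-uW)Y$ and $\delta=\eta-u$.

The matching of degrees makes $X_\pm(u)$ centered. The closed neighborhoods of the chosen edges are disjoint, so $k$ corrupted sites affect at most $k$ rows. Moreover, $E_\pm E_\pm^\top=I$ and $E_\pm WE_\pm^\top=\pm I$. Since

$$
(I-uW)\Sigma_\eta(I-uW)=I-(u-\delta)W+\delta^2W^2\Sigma_\eta,
$$

the array $X_\pm(u)$ has covariance $V_\pm\otimes\Gamma$ with

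$$
\big\|V_\pm-\{1\mp(u-\delta)\}I\big\|\le C\delta^2 .
$$

Choose $\delta_0\le(1-\bar\eta)/2$ small enough that Lemma S4 applies for $|\delta|\le\delta_0$, and that its two terms $C\omega$ sum to at most $|\delta|/2$. Write

$$
w=(nN)^{-1/2},\qquad b=\frac{Ck}{n\sqrt N},\qquad\vartheta(u)=\log\frac{1+u}{1-u}.
$$

Suppose that $k\le J$. Outside an event of probability $2(n+1)e^{-cn}$, every grid point with $|\delta|\le\delta_0$ and every $\tilde y\in B_k(Y)$ satisfy

$$
\big|\Psi(u)-\{\vartheta(u)-\vartheta(u-\delta)\}\big|\le|\delta|/2+b+\zeta_u .
$$

Here $\zeta_u\ge0$ depends only on the clean data, and $\mathsf P(\zeta_u\ge xw)\le4e^{-cx^2}$.

Let $\Xi=\max_u(\zeta_u-|\eta-u|/2)_+$, with the maximum over these grid points. The mesh is $w$, so bounding the maximum by a sum gives

$$
\mathsf E\Xi\le Cw\sum_{j\ge0}e^{-cj^2}\le Cw .
$$

Since $2\le\vartheta'\le C$ on the relevant interval,

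$$
|\eta-u|-b-\Xi\le|\Psi(u)|\le C|\eta-u|+b+\Xi. \tag{S8}
$$

It remains to control the pilot. By (1), an independent set $S$ satisfies $|S|\le D(n-|S|)$, so $a_2\le nD/(D+1)$. Theorem 2 therefore applies when $\varepsilon_0\le1/(4D+4)$, with constants independent of $\varepsilon_0$. It bounds the pilot error by

$$
C\{\varepsilon_0\log(1/\varepsilon_0)+n^{-1}\log n\}^{1/2}
$$

with probability at least $1-n^{-2}$. Choose $\varepsilon_0$ so small that, for large $n$, this is at most $\delta_0/4$ and $\varepsilon_0n\le J$.

All candidates in Algorithm 2 are then within $\delta_0$ of $\eta$, and one is within $w$. Applying (S8) to that candidate and to the minimizer gives

$$
\sup_{\tilde y\in B_k(Y)}|\hat\eta_*(\tilde y)-\eta|\le Cw+2b+2\Xi .
$$

The exceptional events have total probability $O(n^{-2})$, the loss is at most one, and $w\ge1/n$. Taking expectations completes the proof. ∎

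### S6 Proof of Corollary 1

For the lower bounds, take $\lambda_j=j^{-2}$ for $j\le p$, $\tau=1/2$ and $\eta=0$. Let $\eta'$ give equality in (3), reducing $c$ if necessary so that $\eta'\le\bar\eta$. Theorem 1 applied to $\psi=\mathbb I(\hat\eta>\eta'/2)$ gives $\mathcal R_n(k,p)\ge\eta'/8$. In (a), use $r=1$ and $s=2k$. In (b), use $s\ge\gamma n$.

Since $|\hat\eta-\eta|\le|\hat\eta^r-\eta^r|^{1/r}$, Theorem 2 gives $\mathcal R_n(k,p)\le CN^{-1/(2r)}$ whenever $n-2k\ge a_{r+1}+\gamma n$. This proves the upper bound in (b), and in (a) for $k>\varepsilon_0n$. Theorem 3 covers the rest of (a).

For (c), a ball of radius $j<n$ in a connected graph contains at least $j+1$ sites, so $a_{2j+1}\le n/(j+1)$. Choose $j$ with $1/(j+1)<1-2\varepsilon$, and apply the preceding bound with $r=2j$.

If $2k\ge n$, any two balls $B_k(y)$ and $B_k(y')$ meet. The risks at $\eta=0$ and $\eta=\bar\eta$ therefore sum to at least $\bar\eta$. The constant estimator $\bar\eta/2$ attains the resulting bound. ∎
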